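# Spectral Estimation on Directed Graphs from Two Realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary graph process can be generated by passing white noise through a graph filter. When the graph shift is normal and has distinct eigenvalues, no fixed number of realizations determines an unrestricted power spectral density (PSD), however large the graph. This paper shows that non-normal shifts can remove this barrier. We assume a known shift, a Gaussian input and noiseless observations, and we measure the error by a truncated squared log-ratio averaged over frequencies. Whenever the graph Fourier basis has effective rank $o(N)$, two realizations estimate the PSD consistently, uniformly over all filters. For shifts with distinct eigenvalues the estimator is a convex program without tuning parameters, and one realization never suffices. For those shifts the rank condition is also necessary for any fixed number of realizations to suffice, provided that the signals are complex or the eigenvalues are real. Finally, we prove the condition for the adjacency matrices of all locally tree-like regular digraphs of fixed degree at least two, and of directed Erdős–Rényi graphs with $Np(1-p)\to\infty$.

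## I. Introduction

Graph signal processing describes data on $N$ nodes through a shift matrix $S$, whose polynomials act as filters and whose eigenvectors define a graph Fourier transform (GFT) [4]. Stationary processes were introduced in this setting by Girault [2], Perraudin and Vandergheynst [3], and Marques, Segarra, Leus and Ribeiro [1]. The last of these works develops PSD estimation for normal shifts. It finds that the periodogram of $R$ realizations has relative mean squared error of order $1/R$ regardless of $N$. Its windows, filter banks and parametric models reduce this error by exploiting local correlations, a smooth PSD or a short filter.

Most directed graphs have non-normal shifts. As [1] points out, the definitions of stationarity then disagree and one has to choose among them. Recent work requires uncorrelated GFT coefficients [5], [6]. We keep the other definition of [1], a filter driven by white noise at the nodes. The GFT coefficients are then correlated, and the GFT can be badly conditioned.

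The purpose of this paper is to show that this ill-conditioning can replace every assumption on the filter. After describing the model and the relative effective rank $\rho$ of the GFT (Sec. II), we bound the minimax risk $\mathcal R_R$ of PSD estimation (Sec. III). For distinct eigenvalues and complex Gaussian signals,
$$\mathcal R_1\ge c,\qquad c\rho^2/R\le\mathcal R_R\le C\rho^{c}\quad(R\ge2).$$
Along a sequence of such graphs, the number of realizations needed for consistency is therefore either two or unbounded. The upper bound also holds for real signals and for every shift, diagonalizable or not. We then prove that $\rho\to0$ on standard families of digraphs (Sec. IV). The longer proofs are in the appendices.

Several earlier results are related. Filters on digraphs are identified in [7] from the covariances of several processes with different inputs. Estimation of variances under a known correlation matrix is classical when the number of samples grows [8]. In blind gain calibration, two generic snapshots determine the gains up to scale if the signals lie exactly in a generic subspace of about half the dimension or less [9]. Our covariances have full rank, no genericity is assumed, and the scale is recovered too. The convex program that we use appears in [10] as a relaxation of the permanent. Non-orthogonality of eigenvectors has been studied for random matrices [11], [12] and in free probability [13]. Sec. IV borrows from [14] the idea of locating invariant subspaces through high powers of an operator.

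**Notation:** Conjugate and conjugate transpose are $X^*$ and $X^H$, and $\circ$ is the entrywise product. The Euclidean or Frobenius norm is $|\cdot|$. A subscript $A$ restricts a vector or matrix to the index set $A$. A subspace and its orthogonal projection share a symbol. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Graph Processes with Non-normal Shifts

Let $S$ be any real $N\times N$ matrix. Denote its distinct eigenvalues by $\lambda_1,\dots,\lambda_n$ and their algebraic multiplicities by $m_1,\dots,m_n$. Fix unit left eigenvectors, $u_k^HS=\lambda_ku_k^H$, taking real vectors for real eigenvalues and conjugate vectors for conjugate ones. Let $U$ have rows $u_k^H$. When $n=N$, this is the GFT with normalized rows. The Gram matrix $\Gamma:=UU^H$ is positive definite and has unit diagonal.

**Definition 1.** A Gaussian stationary process on $S$ is $x=h(S)w$, where $h$ is a polynomial of any degree and $w$ is centered Gaussian with $\mathbb E[ww^H]=I$. In the *real model*, $h$ and $w$ are real. In the *complex model*, $h$ is complex and $w$ is circularly symmetric. The PSD of $x$ is $p_k:=\mathbb E|u_k^Hx|^2=|h(\lambda_k)|^2$.

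For normal shifts this is the PSD of [1]. With $\tilde h_k:=h(\lambda_k)$, independent realizations $x_1,\dots,x_R$ have transforms
$$y_r:=Ux_r=\tilde h\circ z_r,\qquad z_r:=Uw_r,\qquad \mathbb E[z_rz_r^H]=\Gamma. \tag{1}$$
The periodogram $R^{-1}\sum_r|y_{r,k}|^2$ is still unbiased, and its relative variance lies between $1/R$ and $2/R$ on every graph.

Since the PSD has unrestricted dynamic range, we use the loss $\ell(a,b):=\min\{1,\log^2(a/b)\}$, with $\ell(0,0):=0$. Its square root is a metric on $[0,\infty)$. The minimax risk is
$$\mathcal R_R(S):=\inf_{\hat p}\ \sup_h\ \frac1N\sum_{k=1}^n m_k\,\mathbb E\,\ell(\hat p_k,p_k). \tag{2}$$
A vanishing risk means that all but a vanishing fraction of the frequencies are estimated with vanishing relative error.

**Definition 2.** The *relative effective rank* of the GFT is $\rho:=N^{-1}\operatorname{tr}[\Gamma(I+\Gamma)^{-1}]$.

If the eigenvectors can be chosen in several ways, our results hold for every choice.

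**Property 1.** Every subspace $K\subset\mathbb C^N$ satisfies $\rho N\le\dim K+\sum_k\operatorname{dist}(u_k,K)^2$.

*Proof:* The matrix $B=U^HU(I+U^HU)^{-1}$ has trace $\rho N$. Use $B\preceq I$ on $K$ and $B\preceq U^HU$ on $K^\perp$. ∎

*Ex. 1: Normal shifts.* With distinct eigenvalues, $\Gamma=I$ and $\rho=1/2$.

*Ex. 2: Directed path with self-loops.* Let $S_{i+1,i}=1$ and $S_{ii}=\lambda_i$, with distinct $\lambda_i\in[0,1/2]$ and all other entries zero. Then $u_{k,i+1}=(\lambda_k-\lambda_i)u_{k,i}$, so $|u_{k,i}|\le2^{1-i}$. Property 1, applied to the first $\lceil\log_2N\rceil$ coordinates, gives $\rho=O(\log N/N)$.

## III. Nonparametric PSD Estimation

Our main result is the following.

**Theorem 1.** There are absolute constants $c,C>0$ such that:

(a) For every $S$, in either model, $\mathcal R_2(S)\le C\rho^c$.

(b) If $S$ has $N$ distinct eigenvalues, then $\mathcal R_1(S)\ge c$ in either model.

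(c) If $S$ has $N$ distinct eigenvalues, and either the model is complex or the eigenvalues are real, then $\mathcal R_R(S)\ge c\rho^2/R$ for every $R$.

Consequently, for a sequence of shifts as in (c), the following are equivalent: (i) $\mathcal R_R\to0$ for some fixed $R$; (ii) $\mathcal R_2\to0$; (iii) $\rho\to0$.

Part (a) is obtained in Secs. III-A and III-B, and the other parts in Sec. III-C.

### A. The Matrix Periodogram

Given two realizations, set $\hat p_k=0$ whenever $y_{1,k}=y_{2,k}=0$, and delete those indices from $y_1$, $y_2$ and $\Gamma$. On the remaining indices form the *matrix periodogram*
$$Q:=\sum_{r=1}^2\operatorname{diag}(y_r)^H\,\Gamma^{-1}\operatorname{diag}(y_r). \tag{3}$$
The estimate is the diagonal matrix of largest determinant that fits under $Q$:
$$\hat p:=\arg\max_{q>0}\ \sum_k\log q_k\quad\text{s. to}\quad\operatorname{diag}(q)\preceq Q. \tag{4}$$
This is a convex program with a unique solution.

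**Proposition 1.** For every shift and every filter, in either model, the estimator (4) satisfies
$$\frac1N\sum_{k=1}^n\mathbb E\,\ell(\hat p_k,p_k)\le C\rho^c.$$

*Proof:* See Appendix A. ∎

To see why the second realization matters, observe that $y_{1,k}/y_{2,k}=z_{1,k}/z_{2,k}$ does not involve the filter. These ratios are measurements of the input. If the frequency components are independent, the ratios reveal nothing about the magnitudes of the input. If $\rho$ is small, they nearly determine those magnitudes, and hence the PSD. The phases of the filter need not be identifiable, and (4) does not estimate them.

### B. Repeated Frequencies

Prop. 1 counts each eigenvalue once, whereas (2) counts multiplicities. Eigenvalues of high multiplicity can be treated separately, whatever their Jordan structure.

**Proposition 2.** In either model, for each $k$ there is an estimator $\check p_k$ based on two realizations such that $\mathbb E\,\ell(\check p_k,p_k)\le C/m_k$ for every filter.

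*Proof:* See Appendix B. ∎

*Proof of Theorem 1(a):* Use $\check p_k$ if $m_k>m_0$ and $\hat p_k$ otherwise. The risk is at most $Cm_0\rho^c+C/m_0$. Take $m_0=\rho^{-c/2}$. ∎

In Ex. 2, for instance, the risk decays as a power of $N$.

### C. Lower Bounds

With distinct eigenvalues $U$ is invertible, so observing $x_r$ is equivalent to observing $y_r$. By interpolation, every $\tilde h$ is the response of a filter, subject to conjugate symmetry in the real model.

*Proof of Theorem 1(b):* Draw $\tilde h$ as an independent copy $z'$ of $z$. The observation $z'\circ z$ is symmetric in $z$ and $z'$. Every estimator therefore satisfies
$$\mathbb E\,\ell(\hat p_k,|z_k'|^2)=\mathbb E\,\ell(\hat p_k,|z_k|^2)\ge\tfrac14\,\mathbb E\,\ell(|z_k|^2,|z_k'|^2),$$
by the triangle inequality for $\sqrt\ell$. The variable $|z_k|^2$ is a convex combination of two independent $\chi_1^2$ variables. It falls below $1/8$ and exceeds $1/2$ with probabilities at least $c$, so the right side is bounded below. ∎

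*Proof of Theorem 1(c):* Put $t=2/\rho$ and choose $A$ maximizing $t^{|A|}\det\Gamma_A$. Comparison with the sets obtained by deleting or adding one index gives
$$[\Gamma_A^{-1}]_{kk}\le t\quad(k\in A),\qquad \operatorname{dist}(u_k,\operatorname{span}\{u_l\}_{l\in A})^2\le1/t\quad(k\notin A).$$
Property 1 now yields $|A|\ge\rho N/2$.

Consider the responses that vanish outside $A$ and take values in $\{1,1+\delta\}$ on $A$. For two responses differing only at $k$, the Kullback–Leibler divergence of the larger from the smaller is at most
$$R\big(2\delta+\delta^2[\Gamma_A^{-1}]_{kk}-2\log(1+\delta)\big)\le R\delta^2(t+1).$$
Choose $\delta$ so that the right side equals $1/2$. Assouad's lemma [15] gives $\mathcal R_R\ge c\delta^2|A|/N\ge c\rho^2/R$. ∎

**Remark 1.** The proof of (c) uses filters that vanish on part of the spectrum, as (2) allows. We do not claim that $\rho\to0$ is necessary for smaller filter classes, or in the real model with nonreal eigenvalues.

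## IV. Directed Graphs with Vanishing Effective Rank

Eigenvectors of non-normal matrices are very sensitive to perturbations. Nevertheless, $\rho\to0$ can be deduced from counts of short closed walks.

Recall that an element of a tracial noncommutative probability space is *R-diagonal* if it has the same $*$-moments as $vb$, where $v$ is a Haar unitary that is $*$-free from $b$ [17].

**Theorem 2.** Consider a sequence of shifts with $N\to\infty$. Suppose that, after a nonzero rescaling and a change of rank $o(N)$, the normalized trace of every word in $S$ and $S^H$ converges to the corresponding moment of a bounded R-diagonal element $s$. If the law of $s^Hs$ has no atoms, then $\rho\to0$.

*Proof:* See Appendix C. ∎

The theorem is deterministic, and it requires neither diagonalizability nor convergence of the eigenvalue distribution. Call a sequence of digraphs *locally tree-like* if, for every $L$, only $o(N)$ nodes lie on cycles of length at most $L$ in the underlying undirected multigraph.

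**Corollary 1.** Let $S$ be the adjacency matrix. In either model, $\mathcal R_2(S)\to0$:

(a) along every locally tree-like sequence in which all in-degrees and out-degrees equal a fixed $d\ge2$;

(b) in probability, for directed Erdős–Rényi graphs whose edge probability $p$ satisfies $Np(1-p)\to\infty$.

*Proof:* In (a), the limiting traces count closed walks in the Cayley digraph of the free group on $d$ generators. Thus $s$ is a sum of $d$ free Haar unitaries. It is R-diagonal, and $s^Hs$ has a density [18].

In (b), consider $(S-p\mathbf 1\mathbf 1^T)/\sqrt{Np(1-p)}$. Its diagonal is $o(1)I$. Its other entries are independent, centered and uniformly $o(1)$, with variance $1/N$. The standard moment computation gives convergence in probability to a circular element. This element is R-diagonal, and $s^Hs$ has the Marchenko–Pastur density.

Apply Theorems 2 and 1(a), along almost surely convergent subsequences in case (b). ∎

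Part (a) covers random regular digraphs. It also covers the Laplacian $dI-S$, which has the same filters. The restriction $d\ge2$ is needed, since $d=1$ gives the directed cycle of classical signal processing, where $\rho=1/2$.

## V. Conclusion

Two realizations were shown to determine an unrestricted PSD, in the sense of (2), whenever the effective rank of the GFT is $o(N)$. This condition is exact in the setting of Theorem 1(c), and it holds on standard families of directed graphs.

The exponent in Theorem 1(a) was not optimized, and Theorem 2 gives no rate. The analysis also relies on an exactly known shift and noiseless Gaussian data, because (3) exploits the small eigenvalues of $\Gamma$. Sharp rates, tolerance to noise and recovery of the phase response are left open.

## Appendices

Auxiliary notation is local to each appendix.

### A. Proof of Prop. 1

The plan is to show that $\phi^HQ\phi$ is nearly bounded below by $\sum_kp_k|\phi_k|^2$, after truncation, and that this is nearly attained close to the inverse filter. Duality then identifies the solution of (4).

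**Reductions.** Almost surely, the deleted indices are exactly those with $p_k=0$. By interlacing, deletion does not increase $\operatorname{tr}[\Gamma(I+\Gamma)^{-1}]$. By (1), the ratios $q_k:=\hat p_k/p_k$ solve (4) with $z_r$ in place of $y_r$. We may therefore assume $y_r=z_r$.

In the real model, let $\bar k$ index the conjugate of $\lambda_k$, and define
$$\mathcal X:=\{g\in\mathbb C^n:g_{\bar k}=g_k^*\}.$$
This is a real Euclidean space of dimension $n$, preserved by $\Gamma$ and $Q$. The vectors $z_r$ are Gaussian on $\mathcal X$ with covariance $\Gamma$. The complex model takes the same form after replacing $z_r$ by $(z_r,z_r^*)$, $\Gamma$ by $\Gamma\oplus\Gamma^*$ and $N$ by $2N$, because (4) then splits into two copies. It suffices to treat this form, with $1\le n\le N$ and $\operatorname{tr}[\Gamma(I+\Gamma)^{-1}]\le\rho N$.

Put $\sigma=\rho^{1/4}$, which may be assumed smaller than any given absolute constant. Since $\Gamma$ has an eigenvalue at least one, $N\ge\sigma^{-4}/2$. Let $\varepsilon\in[\sigma,1/4]$ be the reciprocal of an integer, to be chosen last. We write $O_\varepsilon(x)$ for a quantity of modulus at most $C\varepsilon^{-C}x$.

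**Step 1: Splitting the input.** Let $\gamma_i$ be the eigenvalues of $\Gamma$. The number $d$ of those exceeding $\sigma^2$ is at most $2\sigma^2N$. Obtain $\Sigma$ from $\Gamma$ by replacing each $\gamma_i$ with $\min(\gamma_i,\sigma^2)$.

View elements $v\in\mathcal X^2$ as $n\times2$ matrices with rows $v_k$. Write $Z=[z_1,z_2]$ as the sum of independent centered Gaussian matrices $M$ and $Z-M$, with independent columns of covariances $\Gamma-\Sigma$ and $\Sigma$, respectively.

All index sets below are closed under $k\mapsto\bar k$. Define $\|v\|_A^2:=\operatorname{tr}[v_A^H\Sigma_A^{-1}v_A]$, and omit the subscript when $A=[n]$. Then
$$|v_A|\le\sigma\|v\|_A,\qquad \|v\|_{A'}\le\|v\|_A\quad(A'\subset A).$$

Let $\Omega$ be the event that each of
$$|Z|^2,\quad|M|^2,\quad\|Z-M\|^2,\quad\sigma^{-2}\operatorname{tr}[M^H\Gamma^{-1}M],\quad\sum_k|Z_k|^{-1},\quad\sum_k|M_k|^{-1}$$
is at most $N/\varepsilon$. All six have expectation at most $CN$. For the last two, this holds because each row has two independent real Gaussian coordinates of variance at least $1/4$. Thus $\mathbb P(\Omega^c)\le C\varepsilon$.

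On $\Omega$ we have $\|Z\|^2=O_\varepsilon(N/\sigma^2)$, because $\|M\|=|M|/\sigma$. Also, for $e_k\ge0$, Cauchy–Schwarz gives
$$\sum_ke_k^2=O_\varepsilon(\sigma^2N)\ \Longrightarrow\ \sum_k\Big(\frac{e_k}{|M_k|}\Big)^{1/2}+\sum_k\Big(\frac{e_k}{|Z_k|}\Big)^{1/2}=O_\varepsilon(\sigma^{1/2}N). \tag{5}$$
The same implication holds with expectations over auxiliary randomness on both sides.

**Step 2: The likelihood of the directions.** Let $\theta_A$ list the lines spanned by the rows $Z_k$, $k\in A$. We take a real line when $k=\bar k$ and one complex line for each conjugate pair. The real subspace
$$L_A:=\{(\operatorname{diag}(g)Z)_A:g\in\mathcal X\}$$
has dimension $|A|$ and depends only on $\theta_A$. For $a\in\mathcal X^2$ set
$$D_A(a):=\min_{v\in L_A}\|v-a\|_A^2,$$
and let $v^\circ$ be the minimizer. Note that $D_A(ta)=t^2D_A(a)$ for real $t$, and that $D_A$ increases with $A$.

Let $f_A(a)$ be the density of $\theta_A$ when $Z$ has mean $a$ and independent columns of covariance $\Sigma$, evaluated at the observed directions. Polar coordinates contribute a factor $|v_k|$ for each real row and $|v_k|^2=|v_k||v_{\bar k}|$ for each pair. Hence
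$$f_A(a)=\kappa_A\,e^{-D_A(a)/2}\,\mathcal I,\qquad \mathcal I:=\mathbb E_\zeta\prod_{k\in A}|v_k^\circ+\zeta_k|. \tag{6}$$
Here $\zeta$ is standard Gaussian on $(L_A,\|\cdot\|_A)$, and $\kappa_A>0$ depends on $\theta_A$ but not on $a$. Set $f_\emptyset=1$ and $D_\emptyset=0$.

**Lemma 1.** On $\Omega$, suppose that $|a_k|\ge|M_k|/2$ on $A$ and that $D_A(a)\le2N/\varepsilon^2$. Then
$$\log\mathcal I=\sum_{k\in A}\log|a_k|+O_\varepsilon(\sigma^{1/5}N).$$

*Proof:* For the upper bound put $V=v^\circ+\zeta$ and $e_k=|V_k-a_k|$. Since $\log(1+x)\le\sqrt x$,
$$\log\frac{|V_k|}{|a_k|}\le\Big(\frac{2e_k}{|M_k|}\Big)^{1/2}\le\frac{e_k}{\sqrt\sigma}+\frac{\sqrt\sigma}{|M_k|}.$$
Moreover, $\sum_ke_k\le\sigma\sqrt N\big(\sqrt{D_A(a)}+\|\zeta\|_A\big)$. Gaussian concentration gives $\mathbb Ee^{t\|\zeta\|_A}\le e^{t\sqrt N+t^2/2}$. Taking $t=\sqrt{\sigma N}$ proves the upper bound, with error $O_\varepsilon(\sigma^{1/2}N)$.

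For the lower bound, a random translation keeps the factors away from zero. Let $s\sim\mathcal N(0,\sigma^4)$ be independent of $\zeta$, and redefine $V=v^\circ+sZ_A+\zeta$ and $e_k=|V_k-a_k|$. Since $Z_A\in L_A$, translating the Gaussian integral gives
$$\mathcal I=\mathbb E\Big[e^{-s\langle\zeta,Z\rangle_A-s^2\|Z\|_A^2/2}\prod_{k\in A}|V_k|\Big].$$
By Jensen's inequality,
$$\log\mathcal I\ge\sum_{k\in A}\mathbb E\log|V_k|-O_\varepsilon(\sigma^2N).$$

Put $x_k=\min(1,2e_k/|a_k|)$ and $\log_-t=\max(0,-\log t)$. Treating $e_k\le|a_k|/2$ and $e_k>|a_k|/2$ separately shows that
$$\log(|a_k|/|V_k|)\le2e_k+x_k(1+\log_-|V_k|). \tag{7}$$
We have $\mathbb E\sum e_k^2=O_\varepsilon(\sigma^2N)$. Since $x_k^2\le2(e_k/|M_k|)^{1/2}$, (5) gives $\mathbb E\sum x_k^2=O_\varepsilon(\sigma^{1/2}N)$.

Next, $V_k=(s+b_k)Z_k$ with $b_k$ independent of $s$. The density of $s$ is at most $\sigma^{-2}$, and $\log_-^2t\le C/t$. Therefore
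$$\mathbb E\sum_k(1+\log_-|V_k|)^2=O_\varepsilon(N\log^2\sigma).$$
By Cauchy–Schwarz, the expected sum of the right sides of (7) is $O_\varepsilon(\sigma^{1/4}\log(1/\sigma)N)$. This proves the lemma. ∎

**Step 3: Conditional likelihood ratios.** Condition on $M$. For $A'\subset A$, the ratio
$$\frac{f_A(a)/f_{A'}(a)}{f_A(M)/f_{A'}(M)}$$
has mean one, because its denominator is the true density of $\theta_{A\setminus A'}$ given $\theta_{A'}$ and its numerator is another conditional density.

In Step 4 we specify a family of at most $e^{\sigma N/2}$ triples $(a,A,A')$ that depends only on $M$. By Markov's inequality, all of their ratios are at most $e^{\sigma N}$, except with probability $e^{-\sigma N/2}\le\varepsilon$. From now on we work on this event and on $\Omega$.

Write $\Delta(a)=D_A(a)-D_{A'}(a)$. Lemma 1 applies to $M$, since $D_A(M)\le\|Z-M\|^2$. The factors $\kappa_A,\kappa_{A'}$ cancel in the ratio. Thus every triple of the family for which $(a,A)$ meets the hypotheses of Lemma 1 satisfies
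$$\Delta(a)\ge\Delta(M)+\sum_{k\in A\setminus A'}\log\frac{|a_k|^2}{|M_k|^2}-O_\varepsilon(\sigma^{1/5}N). \tag{8}$$

For each pair $(A,A')$ that occurs, the family will contain $(tM,A,A')$ for both values $t=(1\pm\sigma^{1/10})^{1/2}$. Substituting these into (8) and using $\Delta(tM)=t^2\Delta(M)$ yields
$$\Delta(M)=|A\setminus A'|+O_\varepsilon(\sigma^{1/10}N). \tag{9}$$
Consequently, every triple of the family with $|a_k|\ge|M_k|$ on $A$ and $D_A(a)\le2N/\varepsilon^2$ satisfies
$$D_A(a)-D_{A'}(a)\ge|A\setminus A'|-O_\varepsilon(\sigma^{1/10}N). \tag{10}$$

**Step 4: A uniform lower bound on $Q$.** Use coordinates in an orthonormal eigenbasis of $\Gamma$ on $\mathcal X$. Let $\mathcal N\subset\mathcal X^2$ consist of the matrices supported on the $2d$ coordinates with $\gamma_i>\sigma^2$, whose coordinates lie in $\sigma\mathbb Z$ and have absolute sum at most $2N/\varepsilon$.

An $\ell_1$ ball of radius $T$ in dimension $b$ contains at most $(2e(1+T/b))^b$ integer points. Hence $\log|\mathcal N|\le C\sigma^2N\log(1/\sigma)$.

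For $a\in\mathcal N$ and $1\le j\le J:=\varepsilon^{-2}$, set
$$A_j:=\{k:|a_k|^2\ge j\varepsilon|M_k|^2\},\qquad A_{J+1}:=\emptyset.$$
The family consists of the triples $(a/\sqrt{j\varepsilon},A_j,A_{j+1})$, $(tM,A_j,A_{j+1})$ and $(tM,[n],\emptyset)$, for both values of $t$. Its size is at most $3J|\mathcal N|+2\le e^{\sigma N/2}$ when $\sigma$ is small.

Take $\phi\in\mathcal X$ with $\phi^HQ\phi\le N/\varepsilon$, and put $v=\operatorname{diag}(\phi)Z$. Then $\phi^HQ\phi=\operatorname{tr}[v^H\Gamma^{-1}v]$. Since $\sum\gamma_i=n$, the coordinates of $v$ have absolute sum at most $\sqrt{2nN/\varepsilon}$. Rounding the $2d$ leading coordinates toward zero and discarding the rest gives $a\in\mathcal N$ with
$$D_{A_1}(a)\le\|v-a\|^2\le\phi^HQ\phi+2d.$$
Thus (10) applies to each $(a/\sqrt{j\varepsilon},A_j,A_{j+1})$. Multiply it by $j\varepsilon$ and sum over $j$. The left side telescopes, giving
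$$D_{A_1}(a)\ge\sum_k\min\Big(\frac{|a_k|^2}{|M_k|^2},\frac1\varepsilon\Big)-\varepsilon N-O_\varepsilon(\sigma^{1/10}N).$$

The numbers $e_k=|v_k-a_k|+|Z_k-M_k|$ satisfy the hypothesis of (5). With $b_k=\min(|\phi_k|,\varepsilon^{-1/2})$ we have $|a_k|\ge b_k|M_k|-\varepsilon^{-1/2}e_k$. The $k$th summand above is therefore at least $b_k^2-(2/\varepsilon)\min(1,e_k/|M_k|)$. By (5),
$$\phi^HQ\phi\ge\sum_k\min(|\phi_k|^2,1/\varepsilon)-\varepsilon N-O_\varepsilon(\sigma^{1/10}N). \tag{11}$$
This is trivial when $\phi^HQ\phi>N/\varepsilon$, so it holds for all $\phi\in\mathcal X$ simultaneously.

**Step 5: The primal bound.** Write the minimizer defining $D_{[n]}(M)$ as $v^\circ=\operatorname{diag}(\psi)Z$. Since $\Gamma^{-1}\preceq\Sigma^{-1}$,
$$(\psi^HQ\psi)^{1/2}\le D_{[n]}(M)^{1/2}+\operatorname{tr}[M^H\Gamma^{-1}M]^{1/2}.$$
By (9), $\psi^HQ\psi\le n+O_\varepsilon(\sigma^{1/10}N)$. Also $|v^\circ-Z|\le2\sigma\sqrt{N/\varepsilon}$, so (5) gives $\sum_k\min(1,|\psi_k-1|)=O_\varepsilon(\sigma^{1/2}N)$.

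Feasibility in (4) implies $\sum_kq_k|\psi_k|^2\le\psi^HQ\psi$. Using $\min(q_k,4)\le q_k|\psi_k|^2+8\min(1,|\psi_k-1|)$, we obtain
$$\sum_k\min(q_k,4)\le n+O_\varepsilon(\sigma^{1/10}N). \tag{12}$$

**Step 6: The dual bound.** Program (4) is strictly feasible. Its optimality conditions provide $G\succeq0$ with $G_{kk}=1/q_k$ and $\operatorname{tr}[GQ]=n$. Uniqueness gives $q_k=q_{\bar k}$, so we may replace $G_{kl}$ by $(G_{kl}+G_{\bar k\bar l}^*)/2$. Then $G$ is the covariance of a centered Gaussian vector $\phi\in\mathcal X$.

We have $\mathbb E\min(|\phi_k|^2,1/\varepsilon)\ge\min(1/q_k,4)-48\varepsilon$. To see this, scale $\phi_k$ down to second moment at most $4$, and use $\min(x,1/\varepsilon)\ge x-\varepsilon x^2$. Averaging (11) over $\phi$ gives
$$\sum_k\min(1/q_k,4)\le n+49\varepsilon N+O_\varepsilon(\sigma^{1/10}N). \tag{13}$$

Finally, $\min(q,4)+\min(1/q,4)-2\ge\ell(q,1)$ for all $q>0$. Adding (12) and (13) and accounting for the exceptional events yields
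$$\frac1N\sum_k\mathbb E\,\ell(q_k,1)\le C\varepsilon+C\varepsilon^{-C}\sigma^{1/10}.$$
Taking $\varepsilon$ of the order of a small fixed power of $\sigma$ completes the proof. ∎

### B. Proof of Prop. 2

Write $\lambda=\lambda_k$ and $m=m_k$. The case $h(\lambda)=0$ is detected almost surely from $y_{1,k}=0$, so assume $h(\lambda)\ne0$. Let $\beta=1$ if both the model and $\lambda$ are real, and $\beta=2$ otherwise.

Let $B$ have orthonormal rows spanning the generalized left eigenspace of $\lambda$. In the real model take real rows, including the eigenspace of $\lambda^*$ when $\lambda$ is nonreal. Then $BS=TB$ for some matrix $T$, and
$$Y:=B[x_1,x_2]=h(T)W.$$
After multiplying by $\sqrt2$ in the complex model, $W$ is standard Gaussian in a real space of dimension $2\beta m$.

The polynomials in $T$ allowed by the model form a commutative real algebra of dimension $\beta\nu$, where $\nu\le m$ is the largest Jordan block size. Multiplication by $g(T)$ has Jacobian $|g(\lambda)|^{2\beta m}$ on the space of $W$ and $|g(\lambda)|^{\beta\nu}$ on the algebra. Put $b=\beta(2m-\nu)\ge m$ and define
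$$F(Y):=\min_{|g(\lambda)|=1}|g(T)Y|^2,\qquad\check p_k:=F(Y)/b.$$
Since $h(T)$ is invertible in the algebra, $\check p_k/p_k=F(W)/b$.

To find the law of $F(W)$ we use the group resampling identity of [16]. Let an abelian Lie group act linearly on a vector $W$ with density $\pi$. Given $W$, draw $g$ with density proportional to $\pi(gW)|\det g|$ with respect to Haar measure, assuming that this is integrable. Then $gW$ has the law of $W$.

For the invertible elements of our algebra, this density is proportional to $e^{-|g(T)W|^2/2}|g(\lambda)|^b$ with respect to Lebesgue measure. It is integrable because $g(T)\mapsto g(T)W$ is almost surely injective. Hence $F(W)$ has the law of $X:=|g(\lambda)|^2F(W)$.

Integrating out the other coordinates of $g$, we find that $a=g(\lambda)$ has density proportional to $|a|^be^{-\kappa(a)/2}$. Here $\kappa$ is a positive quadratic form on $\mathbb R^\beta$ whose minimum on $|a|=1$ is $F(W)$.

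If $\beta=1$, then $X\sim\chi^2_{b+1}$. If $\beta=2$, the conditional density of $X$ is proportional to
$$x^{b/2}e^{-x/2}I(\tau x),\qquad I(x):=\int_0^{2\pi}e^{-x\sin^2\alpha}\,d\alpha,$$
for some $\tau\ge0$. The function $-xI'(x)/I(x)$ is nonnegative and continuous, and it tends to $1/2$ at infinity. It is therefore bounded by some $C_0$, so $I$ decreases and $x^{C_0}I(x)$ increases. For large $b$, it follows that $X$ lies stochastically between $\chi^2_{b+2-2C_0}$ and $\chi^2_{b+2}$.

In both cases $\mathbb E\,\ell(X/b,1)\le C/b$. For bounded $b$ this bound is trivial. ∎

### C. Proof of Theorem 2

We use the following published facts. Let $\mu$ be the atomless law of $s^Hs$.

- **(F1)** For R-diagonal $s$, the elements $(s^m)^Hs^m$ and $s^m(s^m)^H$ are free, and both have law $\mu^{\boxtimes m}$ [17], [18].
- **(F2)** The law $\mu^{\boxtimes m}$ has no atoms [19]. Its image under $x\mapsto x^{1/(2m)}$ converges weakly to an atomless law as $m\to\infty$ [20, Thm. 2].
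- **(F3)** Independent uniformly random flags are asymptotically free. Free projections of traces $\alpha,\beta$ have an intersection of trace $\max(0,\alpha+\beta-1)$. If $\alpha\le\beta$ and $\alpha+\beta\le1$, the compression of the larger to the range of the smaller has spectrum bounded below by $\big(\sqrt{\beta(1-\alpha)}-\sqrt{\alpha(1-\beta)}\big)^2$ [21], [22].

We first study two random flags and then transfer the result to $S$.

Let $J$ divide $N$, and measure dimensions in units of $N/J$. Let $E_0\subset\dots\subset E_J$ and $F_0\supset\dots\supset F_J$ be independent uniform flags in $\mathbb C^N$, where $E_j$ has dimension $j$ and $F_j$ has codimension $j$. Indices outside $[0,J]$ are moved to the nearest endpoint. Put $P_j=E_{j+1}\cap F_{j-2}$ for $1\le j\le J$.

**Lemma 2.** For every $\delta\in(0,1)$ there is a $J$ such that, with probability tending to one, some subspace $K$ of dimension at most $\delta N$ is within distance $\delta$ of every unit vector of every $P_j$.

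*Proof:* Fix $L>12$, take $J$ to be a multiple of $L$, and set $B_i=E_{iL+12}\cap F_{iL}$ for $0\le i<J/L$. Let $\Pi_i$ project onto $(B_0+\dots+B_{i-1})^\perp$. This projection is injective on $F_{iL}$, because $B_0,\dots,B_{i-1}\subset E_{iL}$.

We claim that, given $\Pi_iF_{iL}$, the flags $\Pi_i(E_l\cap F_{iL})$ and $\Pi_iF_l$, $l\ge iL$, are independent and uniform in that space. Passing from $i$ to $i+1$ takes two operations. First we project both flags away from a member of the first flag. Then we intersect both with a member of the second. Conditionally on the member used, each operation leaves the flags independent and unitarily invariant in the new space. The claim follows by induction.

Fix $j<J$ and $i$ with $\omega:=j+1-iL\ge15$. Conditionally on $\Pi_i(E_{j+1}\cap F_{iL})$, which has dimension $\omega$, the subspaces $\Pi_iB_i$ and $\Pi_iP_j$ are independent and uniform in it. Their dimensions are $12$ and $3$. The lower bound in (F3) is at least $(\sqrt{9.6}-\sqrt3)^2/\omega>1/\omega$. Therefore
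$$|\Pi_{i+1}v|^2\le(1-1/\omega)\,|\Pi_iv|^2$$
for all $v$ in a subspace of $P_j$ of codimension $o(N)$.

Multiply these inequalities over $i$. On a subspace of $P_j$ of codimension $o(N)$, every unit vector has squared distance at most $((L+15)/j)^{1/L}$ from $\sum_iB_i$. This is at most $\delta^2$ once $j\ge j_0(L,\delta)$.

Let $K$ be the sum of all the $B_i$, of $E_{j_0}$ and $P_J$, and of complements in $P_j$ of the subspaces just found. Its dimension is at most $(12/L+(j_0+3)/J)N+o(N)$. Choose $L$ and then $J$ large. ∎

**A statistic determined by moments.** Fix $\delta$ and $J$ as in Lemma 2, and define
$$H_j=(I-E_{j+1})+(I-F_{j-2}),\qquad f(x)=\max(0,1-x/\eta),\qquad X=\sum_{j=1}^Jf(H_j)^2.$$
The kernel of $H_j$ is $P_j$. By (F3), this kernel accounts for the whole atom at zero of the limit law of $H_j$. We can thus fix $\eta>0$ so that the positive semidefinite matrix $X-\sum_jP_j$ has trace at most $\delta N+o(N)$.

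Lemma 2 gives $\operatorname{tr}[K^\perp X]\le(3\delta^2+\delta)N+o(N)$. Hence
$$\lim_{N\to\infty}N^{-1}\operatorname{tr}[\min(X,1)]\le5\delta. \tag{14}$$
By polynomial approximation, this limit depends only on the limiting mixed moments of the projections. So (14) holds for any two asymptotically free flags with the same relative dimensions.

**Flags built from the shift.** Let $T$ be the adjoint of the rescaled shift, so that the $u_k$ are eigenvectors of $T$. For fixed $m$, let $E_j$ be spanned by the right singular vectors of $T^m$ belonging to its $\lfloor jN/J\rfloor$ smallest singular values. Let $F_j$ be the orthogonal complement of the corresponding left singular vectors.

These flags are asymptotically free. Indeed, convergence of moments to a bounded limit extends to mixed traces of bounded continuous functions of the two matrices in (F1). A change of rank $o(N)$ alters such functions by $o(\sqrt N)$ in Frobenius norm, as follows from the resolvent identity and approximation. Since $\mu^{\boxtimes m}$ has no atoms, the convergence extends to the spectral projections. Thus (14) applies for every fixed $m$.

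Let $r(t)$, $0<t<1$, be the quantile function of the limit law in (F2). It is positive and strictly increasing. Set $r(0)=0$ and $r(1)=\infty$. Put $k$ in the set $I_j$ if the eigenvalue of $T$ at $u_k$ has modulus in $[r(\frac{j-1}J),r(\frac jJ))$.

For large $m$ and then large $N$, the singular values of $T^m$ of index above $(j+1)N/J$ are at least $r(\frac{j+1/2}J)^m$. Those of index at most $(j-2)N/J$ are at most $r(\frac{j-3/2}J)^m$. For $k\in I_j$, the eigenvector equation then gives
$$|E_{j+1}^\perp u_k|\le\Big(\frac{r(j/J)}{r((j+1/2)/J)}\Big)^m,\qquad|F_{j-2}^\perp u_k|\le\Big(\frac{r((j-3/2)/J)}{r((j-1)/J)}\Big)^m.$$
The first bound is needed only for $j+1<J$ and the second only for $j>2$, since otherwise the projections vanish. Fix $m$ so large that $u_k^HH_ju_k\le\eta\delta$. As $(1-f(x))^2\le x/\eta$, we obtain
$$|u_k-f(H_j)u_k|^2\le\delta\qquad(k\in I_j). \tag{15}$$

**Conclusion.** Let $K'$ be the spectral subspace of $X$ above $1$. By (14),
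$$\dim K'+\operatorname{tr}[K'^\perp X]\le5\delta N+o(N).$$
Let $G_j$ be the spectral subspace of $\sum_{k\in I_j}u_ku_k^H$ above $\delta^{-1/2}$, so that $\dim G_j\le\sqrt\delta\,|I_j|$. The subspace $K''=K'+\sum_jf(H_j)G_j$ has dimension at most $C\sqrt\delta N+o(N)$. By (15),
$$\sum_k\operatorname{dist}(u_k,K'')^2\le2\delta N+2\sum_j\sum_{k\in I_j}|K'^\perp f(H_j)G_j^\perp u_k|^2\le2\delta N+2\delta^{-1/2}\operatorname{tr}[K'^\perp X].$$
Property 1 gives $\limsup\rho\le C\sqrt\delta$. Since $\delta$ was arbitrary, $\rho\to0$. ∎
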